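\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\TV}{\operatorname{TV}}

\title{Online Learning Without Ground Truth When Peers Collude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice when outcomes are never revealed and the only feedback is the answers of $m$ noisy peers with unknown error rates. In every round a new coalition of up to $k$ peers may answer arbitrarily, knowing the outcome and coordinating with the expert being scored. No peer need be reliable throughout. We show that vanishing regret with respect to the unseen outcomes is possible if and only if $m\ge 4k+3$. If the error rates of all peers may also switch adversarially among $r$ unknown regimes, the exact threshold is $M=4r(k+1)-1$. Above the threshold, for fixed $k$ and $r$ and error rates at most $(1-\gamma)/2$, the minimax regret over long horizons is $\sqrt T\cdot\max\{1,\Theta(M/(m\gamma^2))\}^{M/2}$ up to logarithmic factors. The error rates cannot be identified in this model, and our algorithm does not estimate them. It relies on a condition that we call \emph{pairwise calibration}: every two candidate noise models share a peer score that is unbiased under both. We construct such scores explicitly.
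\end{abstract}

\section{Introduction}

In each round $t=1,\dots,T$, experts $i=1,\dots,N$ announce forecasts $p_i(t)\in[0,1]$ for an outcome $y_t\in\{0,1\}$. Expert $i$ loses $\ell_{i,t}:=\ell(p_i(t),y_t)$, where $\ell$ is any loss with values in $[0,1]$. An algorithm that follows expert $i$ with probability $q_t(i)$ has regret
\begin{equation}\label{eq:regret}
R_T:=\sum_{t=1}^T\sum_{i=1}^N q_t(i)\,\ell_{i,t}-\min_i\sum_{t=1}^T\ell_{i,t}.
\end{equation}
Liu and Helmbold \cite{LH} showed that $R_T$ can be small even if $y_t$ is never observed. They score each forecast against a reference answer supplied by peers, and correct the score for the reference's error rate. The correction requires that the reference's errors be independent of the forecast being scored. It also requires a constant error rate that is known or can be estimated. When the rate varies, they obtain a competitive ratio in place of vanishing regret.

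These requirements are hard to meet where peer feedback is most needed:
\begin{itemize}
\item Review committees: some members have a conflict of interest, and who they are depends on the candidate.
\item Forecasting: a forecaster consults a few colleagues, different ones for each question, and is then scored against those colleagues.
\item Crowdsourcing: some kinds of task are harder for everybody, and the kind is not recorded.
\end{itemize}
In these examples there is no fixed set of bad peers to find and remove. Every peer can be compromised in a constant fraction of the rounds, which biases its accuracy and its agreement with every other peer by a constant amount. One might expect this bias to force linear regret for any finite crowd. We show that it can be removed completely, and we determine how many peers this takes.

\paragraph{Contributions and Outline:}
Section~\ref{sec:model} introduces a model with $k$ colluders per round and $r$ hidden noise regimes. It gives an algorithm that needs only pairwise calibration, and states the main result (Theorem~\ref{thm:main}). With fewer than $M=4r(k+1)-1$ peers the regret is linear, and with $M$ peers it is $\tilde O(\sqrt T)$. Order $M/\gamma^2$ peers are needed, and suffice, to match the rate for observed outcomes up to a factor polynomial in $M$ and $\ln T$. Section~\ref{sec:scores} constructs the peer scores and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:ext} shows that $M$ peers also suffice to compete with every rule for aggregating the peers, and to identify the entire joint law of outcome and answers. It also treats experts who serve as their own peers, and outcomes with more than two values. Proofs are deferred to the Appendix.

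\paragraph{Related work:}
See \cite{CBL} for online learning, \cite{RM} for noisy feedback, and \cite{Lat} for algorithms that choose their loss estimates according to the current weights. The unbiased correction for one noisy label is from \cite{NDRT}, and it underlies both \cite{LH} and surrogate scoring rules \cite{LWC}.

In the Dawid--Skene model \cite{DS}, three conditionally independent peers identify the error rates \cite{Kru,AMR}. See \cite{BCV} for stability and \cite{HF} for a recent application to calibration. Mixtures of $J$ product distributions are identified by $2J-1$ variables that separate all components \cite{TMM}. Gordon et al.\ \cite{GJMRS} give near-optimal sample bounds when the mixing weights are bounded below. For $k=0$ our threshold is this classical count with $J=2r$, although we need neither separation between regimes nor a lower bound on their frequencies. These results do not allow corrupted coordinates. Crowdsourcing with arbitrary adversaries \cite{KA,MO} does allow them, but relies on a fixed set of workers who are honest on every task. Work on drifting accuracies \cite{Maz} keeps conditional independence and pays for the drift. Our coalition moves in every round, like the mobile adversary of \cite{OY}. We know of no earlier result that gives vanishing error against it.

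Several of our tools have precedents. A product of independent centered factors has mean zero as soon as one factor is valid. This observation is used for multiply robust estimation with invalid instruments \cite{SLT}, and products that annihilate mixture components appear in \cite{GJMRS}. Building one estimator for each pair of models is a known method for estimating linear functionals over unions of convex sets \cite{CL,JN}. Our weight update uses Catoni's function \cite{Cat}, and our lower bounds are moment-matching arguments in the tradition of \cite{Tei,RSS,WY}.

\section{Peer Model and Main Result}\label{sec:model}

We first describe what the peers may do. We then define pairwise calibration, show that it yields low regret, and state the main theorem.

\subsection{Preliminaries}

\paragraph{Prediction model}
Let $\HH_{t-1}$ contain everything that happened before round $t$. Round $t$ has three stages:
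\begin{itemize}
\item The environment, knowing $\HH_{t-1}$, draws $y_t$, the forecasts $p_i(t)$, and the peer answers $\hat y_t\in\{0,1\}^m$.
\item The algorithm sees the forecasts and chooses $q_t$.
\item The algorithm sees $\hat y_t$.
\end{itemize}
Algorithms that see $\hat y_t$ before predicting are treated in Section~\ref{sec:rules}.

\paragraph{Peers}
Fix integers $k\ge0$ and $r\ge1$ and a margin $\gamma\in(0,1)$. A \emph{rate table} $\theta$ gives an error rate $\eta_j^{y,\rho}\in[0,\frac{1-\gamma}2]$ for each peer $j\in[m]$, outcome $y\in\{0,1\}$ and regime $\rho\in[r]$.

\begin{definition}
A law on $\{0,1\}^m$ is \underline{basic} for $(\theta,y)$ if, for some regime $\rho$ and some set $S$ of at most $k$ peers, the answers in $S$ are constants and each $j\notin S$ independently answers $1-y$ with probability $\eta_j^{y,\rho}$. A mixture of basic laws is \underline{admissible} for $(\theta,y)$. A joint law of $(y,\hat y)$ is admissible for $\theta$ if the law of $\hat y$ given $y$ is admissible for $(\theta,y)$.
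\end{definition}

\begin{assumption}\label{ass}
There is a rate table $\theta$ such that, for all $t$ and $i$, the law of $\hat y_t$ given $(\HH_{t-1},y_t,p_i(t))$ is admissible for $(\theta,y_t)$.
\end{assumption}

The algorithm knows $k,r,\gamma$ but not $\theta$. Outcomes, regimes and coalitions may be chosen adversarially in every round. A coalition may know $y_t$ and coordinate with the experts, but it does not see the current answers of the peers outside it. The assumption is made separately for each expert, so it also holds if the peers are honest and each expert reads $k$ answers of its own choice. Throughout, we write
\[
n:=r(k+1),\qquad M:=4n-1,\qquad \Lambda:=\frac{M}{m\gamma^2}.
\]

\subsection{Pairwise calibration}

Estimating $\theta$ is impossible in general, since a peer who always colludes reveals nothing about its rates. We therefore keep a finite set $\Theta$ of candidate models. For each pair $\theta,\theta'\in\Theta$ we use a peer score $s^{\theta\theta'}_{i,t}=s^{\theta'\theta}_{i,t}$ that can be computed at the end of round $t$. Write $\EE_t$ for $\EE[\,\cdot\mid\HH_{t-1}]$.

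\begin{definition}\label{def:pair}
The scores are \underline{pairwise calibrated} with scale $\sigma\ge1$ if there is $\theta^*\in\Theta$ such that, for all $i,t$ and all $\theta,\theta'\in\Theta$,
\[
\bigl|\EE_t[s^{\theta^*\theta'}_{i,t}-\ell_{i,t}]\bigr|\le\frac\sigma T,
\qquad
\EE_t\bigl[(s^{\theta\theta'}_{i,t}-\ell_{i,t})^2\bigr]\le\sigma^2 .
\]
\end{definition}

So a score must be nearly unbiased whenever either of its two models is the right one. It may be badly biased when both are wrong.

\subsection{Pairwise calibration gives low regret}

The algorithm keeps a distribution $w_t$ on $\Theta\times[N]$, with $w_1$ uniform, and plays $q_t(i)=\sum_\theta w_t(\theta,i)$. After the round, each pair $(\theta,i)$ is compared with every pair $(\theta',i')$ using the score that the two have in common:
\begin{equation}\label{eq:alg}
g_t(\theta,i):=\sum_{\theta',i'}w_t(\theta',i')\bigl(s^{\theta\theta'}_{i',t}-s^{\theta\theta'}_{i,t}\bigr),
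\qquad
w_{t+1}(\theta,i)\propto w_t(\theta,i)\,F\bigl(\lambda g_t(\theta,i)\bigr).
\end{equation}
Here $F(x):=1+x+x^2/2>0$. The comparisons are antisymmetric, so $g_t$ averages to zero under $w_t$, and the usual potential argument keeps every $\sum_tg_t(\theta,i)$ small. At the same time, $g_t(\theta^*,i)$ is a nearly unbiased estimate of the true regret against expert $i$. This remains so when almost all the weight is on wrong models.

\begin{theorem}\label{thm:pair}
Let $\delta\in(0,1)$, $L=\ln(3N|\Theta|/\delta)$ and $\lambda=\sqrt{L/T}/(2\sigma)$. If the scores are pairwise calibrated with scale $\sigma$, then $R_T\le13\,\sigma\sqrt{TL}$ with probability at least $1-\delta$.
\end{theorem}

Section~\ref{sec:scores} constructs such scores from $M$ peers, and Section~\ref{sec:lower} shows that no method works with fewer. Together they give the main result.

\begin{theorem}\label{thm:main}
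Let $k\ge0$, $r\ge1$ and $\gamma\in(0,1)$, and consider environments satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If $m\ge M$, then for every loss $\ell$ and all $N,T,\delta$ there is an algorithm that, in every environment, with probability at least $1-\delta$, has
\[
R_T\le13\,\sigma\sqrt{T\Bigl(\ln\frac{3N}{\delta}+2rM\ln(MT)\Bigr)} .
\]
Here $\sigma=1$ if $\Lambda\le1/24$, and $\sigma=\min\{\gamma^{-M},(216\Lambda)^{M/2}\}$ otherwise.
\item[(b)] If $m\ge M$ and $T$ is large enough, every algorithm has, in some environment,
\[
\EE R_T\ge\tfrac1{51}\max\{1,\Lambda/60\}^{M/2}\sqrt T .
\]
\item[(c)] If $m<M$, there is $c>0$ such that, for every $T$, every algorithm has $\EE R_T\ge cT$ in some environment.
\end{enumerate}
Parts (b) and (c) hold for the squared loss, two constant experts and i.i.d.\ rounds.
\end{theorem}

For example, with one regime and one moving colluder, seven peers suffice and six do not, for every $\gamma\in(0,1)$.

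\section{Peer Scores That Withstand Collusion}\label{sec:scores}

For a real function $\varphi$ of the answers, consider the score
\begin{equation}\label{eq:score}
s_{i,t}:=\varphi(\hat y_t)\,\ell(p_i(t),1)+(1-\varphi(\hat y_t))\,\ell(p_i(t),0).
\end{equation}
Its error is
\begin{equation}\label{eq:err}
s_{i,t}-\ell_{i,t}=(\varphi(\hat y_t)-y_t)\bigl(\ell(p_i(t),1)-\ell(p_i(t),0)\bigr).
\end{equation}
We therefore look for a $\varphi$ whose mean is $y$ under every basic law.

\subsection{Known error rates}

For a single answer $x\in\{0,1\}$ with error rates $e_0$ (when $y=0$) and $e_1$ (when $y=1$), the correction of \cite{NDRT} is
\begin{equation}\label{eq:u}
u_1(x;e_0,e_1):=\frac{x-e_0}{1-e_0-e_1},\qquad u_0(x;e_0,e_1):=\frac{1-e_1-x}{1-e_0-e_1}.
\end{equation}
We have $u_0+u_1=1$, so we may view $u_z$ as a signed probability that the peer votes for $z$. Under outcome $y$, the wrong vote $u_{1-y}$ has mean zero \emph{provided only that $e_y$ is correct}. The value of $e_{1-y}$ is irrelevant.

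Suppose that $r=k=1$ and the rates are known. Let $X_1,X_2,X_3$ be the values of $u_1$ for three peers, and put
\[
\varphi=X_1X_2+X_1X_3+X_2X_3-2X_1X_2X_3 .
\]
This is the multilinear extension of majority. If any two of the $X_j$ are independent with mean $y$, then $\EE\varphi=y$ for every fixed value of the third. An expert who controls or copies one peer thus has no effect on its expected score.

\subsection{One score for two rate tables}\label{sec:relay}

Now take exactly $M$ peers and two tables $\theta,\theta'$ with entries at most $\eta<1/2$. Put $\beta=1-2\eta$. For each outcome $y$ there are $2r$ candidate vectors of error rates, one per table and regime. Write each of them $k+1$ times to obtain a list
\[
e^{y,1},\dots,e^{y,2n}\in[0,\eta]^M .
\]
We let the peers cast signed votes in order. Each time a vote goes against $y$, we advance to the next entry of the list for $y$. Formally, for $z\in\{0,1\}^M$ let
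\[
\nu_y(z,j):=\min\bigl\{2n,\ 1+\#\{l<j:z_l\ne y\}\bigr\},
\]
and define, for $x\in\{0,1\}^M$,
\begin{equation}\label{eq:W}
W(x,z):=\prod_{j=1}^M u_{z_j}\bigl(x_j;\,e_j^{0,\nu_0(z,j)},\,e_j^{1,\nu_1(z,j)}\bigr),
\qquad
\varphi^{\theta\theta'}(x):=\sum_{z:\Maj(z)=1}W(x,z).
\end{equation}
We list the two tables in a fixed order, so that $\varphi^{\theta\theta'}=\varphi^{\theta'\theta}$. The sum can be evaluated in $O(M^2)$ operations by tracking the vote counts.

The true outcome loses the vote only if it runs through its entire list. In that case $k+1$ of the votes against it are cast while the correct rates are in use. At least one of these comes from an honest peer, and that vote has mean zero.

\begin{lemma}\label{lem:relay}
Let the law of $\hat y$ be admissible for $(\theta,y)$ or for $(\theta',y)$. Then $\EE W(\hat y,z)=0$ whenever $\Maj(z)\ne y$, and $\EE\varphi^{\theta\theta'}(\hat y)=y$.
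\end{lemma}

The second moment is controlled even when both tables are wrong. Let $\sigma_\beta:=1$ if $\beta\ge0.96$, and $\sigma_\beta:=\beta^{-M}$ otherwise.

\begin{lemma}\label{lem:var}
We have $\sum_z|W(x,z)|\le\beta^{-M}$ for all $x$. If the answers are independent, and all but at most $k+1$ of them differ from $y$ with probability at most $\eta$, then $\EE(\varphi^{\theta\theta'}(\hat y)-y)^2\le\sigma_\beta^2$.
\end{lemma}

\subsection{Unknown error rates and large crowds}

Let $\Theta$ be the set of tables whose entries are multiples of $1/(2MT)$ in $[0,\eta]$. Then $|\Theta|\le(MT)^{2rM}$.

\begin{lemma}\label{lem:grid}
If Assumption~\ref{ass} holds for $M$ peers with margin $\beta$, the scores \eqref{eq:score} built from $\varphi^{\theta\theta'}$, $\theta,\theta'\in\Theta$, are pairwise calibrated with scale $\sigma_\beta$.
\end{lemma}

Given $m\ge M$ peers, we form $M$ disjoint groups and treat each group's majority as one peer. A coalition reaches at most $k$ groups, and the margin grows to order $\min\{1,\Lambda^{-1/2}\}$. Theorem~\ref{thm:pair} then gives Theorem~\ref{thm:main}(a).

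\section{How many peers are needed}\label{sec:lower}

For the lower bounds we encode answers as $x\in\{-1,1\}^m$ and let
\[
P_v(x):=2^{-m}\prod_{j=1}^m(1+vx_j).
\]
For $v\ge\gamma$ this is a law of honest answers under $y=1$, and for $v\le-\gamma$ it is one under $y=0$. A moving coalition of size $k$ can imitate the first $k$ derivatives of $P_v$ in $v$.

\begin{lemma}\label{lem:deriv}
If $|v|<1$ and $\sum_{d=1}^k|b_d|\,(m/(1-|v|))^d\le1$, then $P_v+\sum_{d=1}^kb_d\,\partial_v^dP_v$ is a mixture of laws in which at most $k$ answers are constants and the others are independent with mean $v$.
\end{lemma}

We use this freedom in two environments whose error rates differ slightly. Each contributes $2r$ values of $v$ with $k+1$ coefficients apiece, which makes $4n$ coefficients in total. Since $P_v$ is a polynomial of degree $m$ in $v$, a divided difference cancels it exactly when $m\le4n-2$. The work is to check that the two resulting measures are positive and give different probabilities to $y=1$. For a joint law $A$ of $(y,\hat y)$, write $\hat A$ for the law of $\hat y$.

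\begin{lemma}\label{lem:worlds}
For all small $\varepsilon>0$ there are joint laws $A,B$, admissible for two tables that differ by $\varepsilon/2$ in every entry, with the following properties. Let $\Delta:=A(y=1)-B(y=1)$.
\begin{enumerate}
\item[(i)] $\Delta$ is nonzero and continuous in $\varepsilon$. As $\varepsilon\to0$, both $A(y=1)$ and $B(y=1)$ tend to $1/2$, and $\chi^2(\hat A\|\hat B)=O(\varepsilon^{4k+2})$.
\item[(ii)] If $m<M$, then $\hat A=\hat B$.
\item[(iii)] If $m\ge M$ and $\Lambda\ge60$, then $\chi^2(\hat A\|\hat B)\le20\,(60/\Lambda)^M\Delta^2$.
\end{enumerate}
\end{lemma}

Parts (b) and (c) of Theorem~\ref{thm:main} follow by a two-point argument. Part (i) also shows that, in the worst case, no error rate can be estimated to accuracy better than order $T^{-1/(4k+2)}$, however large $m$ is. For $k\ge1$, a bound that charges for the estimation error in each round, as in \cite{LH}, therefore cannot reach $\sqrt T$.

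Variants of the construction show what each feature of the model contributes.

\begin{proposition}\label{prop:variants}
\begin{enumerate}
\item[(a)] If $\theta$ is known and $m\ge2n-1$, an algorithm has $R_T\le13\gamma^{-(2n-1)}\sqrt{T\ln(3N/\delta)}$ with probability at least $1-\delta$. If $m<2n-1$, the minimax regret is linear for some known $\theta$.
\item[(b)] If the unknown rates are promised not to depend on $y$, the minimax regret is still linear for $m\le M-2$.
\item[(c)] If an adversary may see all current answers and then change one of them, the minimax regret is linear for every $m$, even with known rates.
\end{enumerate}
\end{proposition}

\section{Extending the framework}\label{sec:ext}

\subsection{Competing with aggregation rules}\label{sec:rules}

A combination of the peers may predict better than any expert. To compete with such combinations, let expert $i$ announce a rule $h_{i,t}:\{0,1\}^m\to[0,1]$ and lose $\ell_{i,t}=\ell(h_{i,t}(\hat y_t),y_t)$. We impose Assumption~\ref{ass} with the rule $h_{i,t}$ in place of $p_i(t)$. Forecasts can now depend on \emph{all} the answers used to score them. The threshold does not change, because the functions $W(\cdot,z)$ form a basis.

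\begin{theorem}\label{thm:rules}
Let $m\ge M$.
\begin{enumerate}
\item[(a)] The bound of Theorem~\ref{thm:main}(a) holds for experts who announce rules, with $\sigma=\gamma^{-M}$.
\item[(b)] If the joint laws $A$ and $B$ are admissible, possibly for different tables, then
\[
\TV(A,B)\le\gamma^{-M}\,\TV(\hat A,\hat B).
\]
\end{enumerate}
If $m<M$, there are two fixed rules against which the minimax squared-loss regret is linear, even for algorithms that see $\hat y_t$ first and may output any forecast.
\end{theorem}

In (a) one may take as experts all weighted majority votes, or all Boolean functions of the answers. Part (b) is a quantitative Kruskal-type theorem for data with up to $k$ corrupted coordinates in every sample. The answers determine the posterior of the outcome, even though they do not determine the rate table.

\subsection{Experts as their own peers}

In \cite{LH} the feedback comes from the experts themselves. Suppose that in each round the environment picks $y_t$, a regime $\rho$, and the forecasts of at most $k$ experts. The other experts draw their forecasts independently from distributions that may change arbitrarily over time, subject only to $\PP(\mathbf 1\{p_j(t)>1/2\}\ne y_t)=\eta_j^{y_t,\rho}$.

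\begin{proposition}\label{prop:self}
If $N\ge4r(k+1)$, an algorithm that observes only the forecasts has, with probability at least $1-\delta$,
\[
R_T\le13\gamma^{-M}\sqrt{T\bigl(\ln(3N/\delta)+2r(M+1)\ln(MT)\bigr)}.
\]
\end{proposition}

\subsection{More than two outcomes}

Let outcomes and answers lie in $[K]$. A table now gives, for each peer, regime and outcome $y$, a distribution on $[K]$ with mass at least $(1+\gamma)/2$ on $y$. The number of peers needed does not grow with $K$.

\begin{proposition}\label{prop:multi}
If $m\ge M$, an algorithm has, with probability at least $1-\delta$,
\[
R_T\le13\gamma^{-M}\sqrt{T\bigl(\ln(3N/\delta)+rMK^2\ln(MKT)\bigr)}.
\]
\end{proposition}

\section{Concluding remarks}

Learning from peers does not require a reference answer that is always reliable, or error rates that can be estimated. Exactly $4r(k+1)-1$ peers are needed against $k$ moving colluders and $r$ hidden regimes. The exponential dependence of the regret on $k$ and $r$ is unavoidable until the crowd is larger by a factor of order $1/\gamma^2$.

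Our algorithm runs in time polynomial in $N$ and $T$ for fixed $k$ and $r$, but the degree grows with $rM$ because it enumerates $\Theta$. Finding a practical implementation for unknown rates is open. We also do not know whether the $\ln T$ term is necessary, or whether rates that do not depend on $y$ always save the one peer left open by Proposition~\ref{prop:variants}(b).

\newpage
\section*{Appendix}

\subsection*{Notation}
\begin{center}
\begin{tabular}{|c|l|}
\hline
$N,\ T,\ m$ & numbers of experts, rounds and peers\\
$k,\ r,\ \gamma$ & coalition size, number of regimes, margin\\
$n,\ M,\ \Lambda$ & $r(k+1)$, \ $4n-1$, \ $M/(m\gamma^2)$\\
$\theta,\ \Theta$ & a rate table, and the finite set of candidate tables\\
$W(x,z)$ & signed weight of the votes $z$ given the answers $x$\\
$\varphi^{\theta\theta'}$ & estimate of the outcome that is unbiased under both $\theta$ and $\theta'$\\
$\hat A$ & law of the answers under the joint law $A$\\
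\hline
\end{tabular}
\end{center}

\subsection*{Proof for Theorem~\ref{thm:pair}}
\begin{proof}
Let $d_t(i)=\sum_{i'}q_t(i')\ell_{i',t}-\ell_{i,t}\in[-1,1]$ and $\bar d_t(i)=\EE_td_t(i)$. We use the following form of Markov's inequality three times. If $Y_t\ge0$ is $\HH_t$-measurable and $\EE_tY_t\le1$ for all $t$, then $\sum_t\ln Y_t\le\ln(1/\delta')$ with probability at least $1-\delta'$.

\paragraph{Step 1} The weights $w_t$ are $\HH_{t-1}$-measurable, and
\[
g_t(\theta,i)=d_t(i)+\sum_{\theta',i'}w_t(\theta',i')\bigl[(s^{\theta\theta'}_{i',t}-\ell_{i',t})-(s^{\theta\theta'}_{i,t}-\ell_{i,t})\bigr].
\]
Definition~\ref{def:pair} and Minkowski's inequality give
\[
\EE_tg_t(\theta,i)^2\le(1+2\sigma)^2\le9\sigma^2,\qquad \EE_tg_t(\theta^*,i)\ge\bar d_t(i)-2\sigma/T .
\]

\paragraph{Step 2} Since $s^{\theta\theta'}=s^{\theta'\theta}$, we have $\sum_{\theta,i}w_t(\theta,i)g_t(\theta,i)=0$. The normalizer in \eqref{eq:alg} is therefore $Z_t=1+\frac{\lambda^2}2\sum_{\theta,i}w_t(\theta,i)g_t(\theta,i)^2$, and $\EE_tZ_t\le e^{4.5\sigma^2\lambda^2}$. From $w_{T+1}\le1$ we get $\prod_tF(\lambda g_t(\theta^*,i))\le N|\Theta|\prod_tZ_t$. So with probability at least $1-\delta/3$, for all $i$,
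\[
\sum_t\ln F(\lambda g_t(\theta^*,i))\le L+4.5\sigma^2\lambda^2T .
\]

\paragraph{Step 3} We have $F(x)F(-x)=1+x^4/4\ge1$. By Step 1,
\[
\EE_t\frac1{F(\lambda g_t(\theta^*,i))}\le\EE_tF(-\lambda g_t(\theta^*,i))\le\exp\bigl(-\lambda\bar d_t(i)+2\lambda\sigma/T+4.5\sigma^2\lambda^2\bigr).
\]
With a union bound over $i$, with probability at least $1-\delta/3$, for all $i$,
\[
\lambda\sum_t\bar d_t(i)\le\sum_t\ln F(\lambda g_t(\theta^*,i))+2\lambda\sigma+4.5\sigma^2\lambda^2T+L .
\]

\paragraph{Step 4} Hoeffding's lemma gives $\EE_te^{\lambda(d_t(i)-\bar d_t(i))}\le e^{\lambda^2/2}$. So with probability at least $1-\delta/3$, for all $i$, we have $\lambda\sum_t(d_t(i)-\bar d_t(i))\le\lambda^2T/2+L$.

\paragraph{Step 5} Adding the three bounds and using $\sigma\ge1$ and $TL\ge1$,
\[
R_T\le\frac{3L}\lambda+9.5\,\sigma^2\lambda T+2\sigma\le(6+4.75+2)\,\sigma\sqrt{TL}.\qedhere
\]
\end{proof}

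\subsection*{Proof for Lemma~\ref{lem:relay}}
\begin{proof}
The rates in the $j$th factor of $W(x,z)$ depend only on $z_1,\dots,z_{j-1}$. Summing over $z_M$, then $z_{M-1}$, and so on, and using $u_0+u_1=1$, gives $\sum_zW(x,z)=1$. Hence, for $y\in\{0,1\}$,
\begin{equation}\label{eq:wrong}
\varphi^{\theta\theta'}(x)-y=(-1)^y\sum_{z:\Maj(z)\ne y}W(x,z),
\end{equation}
and the second claim follows from the first.

By linearity we may assume that the law is basic, with coalition $S$ and vector of error rates $e^*$. This vector occupies at least $k+1$ positions of the list for $y$. Fix $z$ with $\Maj(z)\ne y$. Since $M=4n-1$, at least $2n$ entries of $z$ equal $1-y$. Let $j_1<\dots<j_{2n}$ be the first $2n$ of their indices. Then $\nu_y(z,j_l)=l$ for each $l$. At least $k+1$ values of $l$ have $e^{y,l}=e^*$, and $|S|\le k$, so one of them has $j:=j_l\notin S$.

The $j$th factor of $W(\hat y,z)$ is $u_{1-y}(\hat y_j;e_0,e_1)$ with $e_y=e^*_j$. It has mean zero by \eqref{eq:u}. For fixed $z$, the other factors are functions of the other answers, which are independent of $\hat y_j$. Thus $\EE W(\hat y,z)=0$.
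\end{proof}

\subsection*{Proof for Lemma~\ref{lem:var}}
\begin{proof}
For $e_0,e_1\le\eta$ and $x\in\{0,1\}$, \eqref{eq:u} gives $-\eta/\beta\le u_{1-x}(x)\le0$, and so $1\le u_x(x)\le(1-\eta)/\beta$. Let $Z$ be obtained from $x$ by flipping each coordinate independently with probability $\eta$. Then
\[
|W(x,z)|\le\beta^{-M}\,\PP(Z=z\mid x),
\]
which proves the first claim. Now take $x=\hat y$. By \eqref{eq:wrong},
\[
\EE(\varphi^{\theta\theta'}(\hat y)-y)^2\le\beta^{-2M}\,\EE\bigl[\PP(\Maj(Z)\ne y\mid\hat y)^2\bigr]\le\beta^{-2M}\,\PP(\Maj(Z)\ne y).
\]
This is always at most $\beta^{-2M}$.

Suppose $\beta\ge0.96$, so that $\eta\le0.02$. Apart from at most $k+1\le n$ exceptional coordinates, the $Z_j$ differ from $y$ independently with probability at most $2\eta$. A wrong majority needs at least $n$ of these non-exceptional coordinates to be wrong. This has probability at most $\binom Mn(2\eta)^n\le(32\eta)^n\le0.64^n$. Since $\beta^{2M}\ge0.96^{8n}\ge0.72^n$, the second moment is at most $1$.
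\end{proof}

\subsection*{Proof for Lemma~\ref{lem:grid}}
\begin{proof}
Condition on $(\HH_{t-1},y_t,p_i(t))$. The second factor in \eqref{eq:err} is then a constant in $[-1,1]$, and the law of $\hat y_t$ is a mixture of basic laws. It suffices to bound the first two moments of $\varphi-y$ under a basic law. Lemma~\ref{lem:var} bounds the second moment for every pair of tables.

For the mean, let $\theta^*\in\Theta$ be the true table rounded down, and let $\varphi=\varphi^{\theta^*\theta'}$. Replace the rates of the honest peers by their rounded values one at a time. The mean of $\varphi-y$ is affine in the rate of peer $j$. Its slope is the difference of two means in which $\hat y_j$ is also held fixed. Each of these has at most $k+1$ fixed answers, so it is at most $\sigma_\beta$ in absolute value by Lemma~\ref{lem:var}. The total change is at most $M\cdot2\sigma_\beta/(2MT)=\sigma_\beta/T$. After all replacements the mean is zero by Lemma~\ref{lem:relay}.
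\end{proof}

\subsection*{Proof for Theorem~\ref{thm:main}(a)}
\begin{proof}
Let $b$ be the largest odd integer not exceeding $m/M$. Then $b\ge m/(3M)$, so $b\gamma^2\ge1/(3\Lambda)$. Form $M$ disjoint groups of $b$ peers. Let $\mu(v)$ be the mean of the majority of $b$ independent signs with mean $v$, and put $\beta=\mu(\gamma)$.

Under a basic law the group majorities are independent, and at most $k$ groups meet the coalition. The error rate of each other group is determined by the table, the outcome and the regime. It is at most $(1-\beta)/2$ because majority is monotone. Conditioning on the majorities of the affected groups shows that Assumption~\ref{ass} holds for the $M$ group majorities with margin $\beta$. Lemma~\ref{lem:grid} and Theorem~\ref{thm:pair} give the stated bound with $\sigma_\beta$ in place of $\sigma$. It remains to check that $\sigma_\beta\le\sigma$.

If $\Lambda\le1/24$, then $b\gamma^2\ge8$. Hoeffding's inequality gives $\beta\ge1-2e^{-4}\ge0.96$, so $\sigma_\beta=1$.

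Now let $\Lambda>1/24$ and write $b=2l+1$. We have
\[
\mu'(v)=b\binom{2l}{l}4^{-l}(1-v^2)^l .
\]
Thus $\mu$ is concave on $[0,1]$, with $\mu(0)=0$ and $\mu(1)=1$, and so $\beta\ge\gamma$. Also $\binom{2l}l4^{-l}\ge(2b)^{-1/2}$, and $(1-v^2)^l\ge1/2$ for $0\le v\le b^{-1/2}$. Hence $\mu'\ge\sqrt b/3$ on that interval, and
\[
\beta\ge\tfrac13\min\{1,\gamma\sqrt b\}\ge\tfrac13\min\{1,(3\Lambda)^{-1/2}\}\ge\tfrac13(24\Lambda)^{-1/2}=(216\Lambda)^{-1/2}.
\]
Therefore $\sigma_\beta\le\beta^{-M}\le\sigma$.
\end{proof}

\subsection*{Proof for Lemma~\ref{lem:deriv}}
\begin{proof}
Let $\chi_S(x)=\prod_{j\in S}x_j/(1+vx_j)$. Then $\partial_v^dP_v=d!\sum_{|S|=d}P_v\chi_S$. For $|S|=d\ge1$, the function $\chi_S$ has mean zero under $P_v$ and $|\chi_S|\le(1-|v|)^{-d}$. So $P_v\cdot(1\pm(1-|v|)^d\chi_S)$ is a probability law. Under it, given the answers in $S$, the others are independent with mean $v$. Take this law, with the sign of $b_d$, with weight $|b_d|\,d!\,(1-|v|)^{-d}$. Since $d!\binom md\le m^d$, the weights sum to at most one. Put the remaining weight on $P_v$.
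\end{proof}

\subsection*{Proof for Lemma~\ref{lem:worlds}}
\begin{proof}
Let $R=\min\{2\gamma,1\}$. Fix distinct $a_1,\dots,a_r\in(\gamma,R)$ and let $C=\{\pm a_1,\dots,\pm a_r\}$. For $c\in C$ put $y(c)=\mathbf 1\{c>0\}$. Define
\[
\omega(v):=\prod_{c\in C}(v-c)^{k+1}(v-c-\varepsilon)^{k+1},
\]
which has degree $4n=M+1$. Take $\varepsilon$ so small that the $4r$ roots are distinct, have modulus in $(\gamma,R)$, and $c+\varepsilon$ has the sign of $c$. The honest laws are $P_c$ in the first table and $P_{c+\varepsilon}$ in the second, under the outcome $y(c)$. All asymptotics below are for $\varepsilon\to0$.

\paragraph{Step 1: the two laws}
Write $1/\omega(v)=G_c(v)(v-c)^{-k-1}(v-c-\varepsilon)^{-k-1}$. The function $G_c$ is analytic in $(v,\varepsilon)$ near $(c,0)$, where it equals
\[
\alpha_c:=\prod_{c'\in C\setminus\{c\}}(c-c')^{-2(k+1)}>0 .
\]
Note that $\alpha_c=\alpha_{-c}$. Near $v=c$,
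\[
(v-c-\varepsilon)^{-k-1}=(-1)^{k+1}\sum_{l\ge0}\binom{k+l}k\varepsilon^{-(k+1+l)}(v-c)^l .
\]
Put $\kappa=(-1)^{k+1}\varepsilon^{2k+1}/\binom{2k}k$. Extracting the coefficient of $(v-c)^k$ gives
\[
A_c:=\kappa\Res_{v=c}\frac{P_v}{\omega(v)}=(\alpha_c+O(\varepsilon))P_c+\sum_{d=1}^kO(\varepsilon^d)\,\partial_v^dP_v\big|_{v=c},
\]
with real coefficients that do not depend on $x$. At the pole $c+\varepsilon$ the same computation applies with $-\varepsilon$ in place of $\varepsilon$, which reverses the leading sign. So $B_c:=-\kappa\Res_{v=c+\varepsilon}P_v/\omega(v)$ has the same form, with $P_v$ and its derivatives taken at $c+\varepsilon$. By Lemma~\ref{lem:deriv}, for small $\varepsilon$ each $A_c$ and each $B_c$ is a positive multiple of a law that is admissible for its table and the outcome $y(c)$.

The residues of $1/\omega$ sum to zero and $\sum_xP_v(x)=1$. Hence $\sum_cA_c$ and $\sum_cB_c$ have the same mass $Z=\sum_c\alpha_c+O(\varepsilon)$. Define
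\[
A(y,x):=\frac1Z\sum_{c:\,y(c)=y}A_c(x),\qquad B(y,x):=\frac1Z\sum_{c:\,y(c)=y}B_c(x).
\]
These joint laws are admissible. Since $\alpha_c=\alpha_{-c}$, the probability of $y=1$ tends to $1/2$ under both.

\paragraph{Step 2: the outcomes differ}
We have $\Delta=\kappa I_\varepsilon/Z$, where $I_\varepsilon$ is the sum of the residues of $1/\omega$ at its positive roots. This is an integral over a fixed contour, so it is continuous in $\varepsilon$, including at $0$. Moving the contour to the imaginary axis gives
\begin{equation}\label{eq:I}
|I_0|=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\xi}{\prod_\rho(\xi^2+a_\rho^2)^{2(k+1)}}\ge\frac{2R}{2\pi(2R^2)^{2n}}=\frac1{\pi4^nR^M}.
\end{equation}
So $\Delta$ is continuous and nonzero for small $\varepsilon>0$.

\paragraph{Step 3: the answers nearly agree}
Expanding at infinity shows that the residues of $v^d/\omega(v)$ sum to $0$ for $d<M$ and to $H_{d-M}$ for $d\ge M$. Here $H_l$ is the complete homogeneous symmetric polynomial of degree $l$ in the $M+1$ roots, counted with multiplicity. In particular $|H_l|\le\binom{M+l}lR^l$. Since $P_v(x)=2^{-m}\sum_Sv^{|S|}\prod_{j\in S}x_j$,
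\begin{equation}\label{eq:diff}
\hat A(x)-\hat B(x)=\frac\kappa Z\,2^{-m}\sum_{S\subseteq[m],\,|S|\ge M}H_{|S|-M}\prod_{j\in S}x_j .
\end{equation}
If $m<M$ the sum is empty, which proves (ii).

The law $\hat B$ converges to a mixture of the laws $(P_{a_\rho}+P_{-a_\rho})/2$. By the AM--GM inequality each of these is pointwise at least $2^{-m}(1-a_\rho^2)^{m/2}>0$. So \eqref{eq:diff} gives $\chi^2(\hat A\|\hat B)=O(\kappa^2)$, which completes (i).

\paragraph{Step 4: the constant}
Let $m\ge M$ and $\Lambda\ge60$. Then $\gamma^2\le1/60$, $R=2\gamma$, and $3R^2m\le M/5$. The monomials in \eqref{eq:diff} are orthonormal under the uniform law, so the sum there has mean square
\[
\sum_{l\ge0}\binom m{M+l}H_l^2\le\frac{m^M}{M!}\sum_{l\ge0}\binom{M+l}l\frac{(R^2m)^l}{l!}\le\frac{(2m)^M}{M!}\,e^{2R^2m}.
\]
We combine this with \eqref{eq:I}, the pointwise bound on the limit of $\hat B$, and the facts $(1-R^2)^{-m/2}\le e^{R^2m}$, $M!\ge(M/e)^M$ and $16^n=2^{M+1}$:
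\[
\limsup_{\varepsilon\to0}\frac{\chi^2(\hat A\|\hat B)}{\Delta^2}\le\pi^216^nR^{2M}\frac{(2m)^M}{M!}e^{3R^2m}\le2\pi^2\Bigl(\frac{16e^{1.2}}\Lambda\Bigr)^M<20\Bigl(\frac{60}\Lambda\Bigr)^M .
\]
This proves (iii).
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:main}(b) and (c)}
\begin{proof}
Let $A,B$ be joint laws whose probabilities of $y=1$ differ by $\Delta$ and have midpoint $\tau\in[1/4,3/4]$. Draw the rounds i.i.d.\ from one of them, and let two experts always forecast $\tau+1/4$ and $\tau-1/4$. Their expected squared losses differ by $\tau-\PP(y=1)$. So the better expert is different under $A$ and $B$, and following the worse one costs $|\Delta|/2$ in expectation. In each round, the probabilities of following the worse expert under $A$ and under $B$ sum to at least $1-\TV(\hat A^{\otimes T},\hat B^{\otimes T})$. Hence, in one of the two environments,
\begin{equation}\label{eq:twopoint}
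\EE R_T\ge\frac{T|\Delta|}4\bigl(1-\TV(\hat A^{\otimes T},\hat B^{\otimes T})\bigr).
\end{equation}
Part (c) follows from Lemma~\ref{lem:worlds}(i) and (ii) with a fixed small $\varepsilon$.

For (b), let $D=\max\{1,\Lambda/60\}^{M/2}$. For every small enough value of $|\Delta|>0$ there is an admissible pair with $\chi^2(\hat A\|\hat B)\le20\Delta^2/D^2$. If $\Lambda\ge60$, this is Lemma~\ref{lem:worlds}(i) and (iii). Otherwise take peers who never err and $\PP(y=1)=(1\pm\Delta)/2$, for which $\chi^2=4\Delta^2/(1-\Delta^2)$. For large $T$ choose $|\Delta|=D/\sqrt{40T}$. The relative entropy between the $T$-fold products is then at most $T\chi^2\le1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Now \eqref{eq:twopoint} gives $\EE R_T\ge D\sqrt T/(8\sqrt{40})\ge D\sqrt T/51$.
\end{proof}

\subsection*{Proof for Proposition~\ref{prop:variants}}
\begin{proof}
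For each lower bound we give $A,B$ with $\hat A=\hat B$, $\Delta\ne0$ and $\tau\in[1/4,3/4]$, and apply \eqref{eq:twopoint}. We keep the notation of the proof of Lemma~\ref{lem:worlds}.

(a) With one table the lists of Section~\ref{sec:relay} have length $n$. The proof of Lemma~\ref{lem:relay} applies to $2n-1$ peers, with $n$ in place of $2n$. It gives an unbiased $\varphi$, and $|\varphi-y|\le\gamma^{-(2n-1)}$ as in Lemma~\ref{lem:var}. Apply Theorem~\ref{thm:pair} with $|\Theta|=1$.

For $m\le2n-2$, let $\omega_0(v)=\prod_{c\in C}(v-c)^{k+1}$, of degree $2n$. Let $A_c$ and $B_c$ be
\[
\frac{P_c}{2r}\pm\varepsilon\Res_{v=c}\frac{P_v}{\omega_0(v)} .
\]
The residues sum to zero because $m\le2n-2$, so $Z=1$ and $\hat A=\hat B$. For small $\varepsilon$, Lemma~\ref{lem:deriv} shows that both laws are admissible for the same table. Finally, $\Delta$ is a nonzero multiple of $\int d\xi/\omega_0(\mathrm i\xi)$, whose integrand is real and has constant sign.

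(b) In the proof of Lemma~\ref{lem:worlds}, replace the root $c+\varepsilon$ by $c+\operatorname{sign}(c)\varepsilon$. Both tables are then independent of $y$, and $\omega$ is even. Also replace $P_v/\omega$ by $(v+\gamma/4)P_v/\omega$. For $c<0$ each change reverses the leading sign, so Step 1 holds with $|c+\gamma/4|\,\alpha_c$ in place of $\alpha_c$. The probability of $y=1$ now tends to a value in $[1/2,5/8]$. The residues sum to zero when $m+1\le4n-2$, that is, when $m\le M-2$. Moreover, $\Delta$ is a nonzero multiple of
\[
\int\frac{\mathrm i\xi+\gamma/4}{\omega(\mathrm i\xi)}\,d\xi=\frac\gamma4\int\frac{d\xi}{\omega(\mathrm i\xi)}>0 .
\]

(c) Under $B$, let $y$ be uniform, with honest answers from $P_\gamma$ or $P_{-\gamma}$. Under $A$, let $y=1$ have probability $1/2+\Delta$. Let the answers have law $P_{-\gamma}$ when $y=0$, and law $P'=(P_\gamma+2\Delta P_{-\gamma})/(1+2\Delta)$ when $y=1$. Then $\hat A=\hat B$. The vector $P'-P_\gamma$ sums to zero and has size $O(\Delta)$. Since the cube is connected, it is the net effect of a flow of size $O(\Delta)$ along the edges. Since $P_\gamma$ has full support, for small $\Delta$ the flow out of each $x$ is less than $P_\gamma(x)$. The adversary realizes this flow by seeing $x$ and changing at most one answer at random.
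\end{proof}

\subsection*{Proof for Theorem~\ref{thm:rules}}
\begin{proof}
Write the answers as $(x,x')$, where $x$ holds the first $M$ of them. Given two tables, build $W$ on these $M$ peers, with $\beta=\gamma$.

\paragraph{Step 1} For $z\in\{0,1\}^M$, let $(e_0,e_1)$ denote the rates in the $j$th factor of $W(\cdot,z)$. Let $Q_z$ be the product law whose $j$th coordinate has mean $e_0$ if $z_j=0$ and mean $1-e_1$ if $z_j=1$. Under $Q_z$, every factor of $W(\cdot,z)$ has mean one. If $z'\ne z$, the same rates are used for $z$ and $z'$ at the first index where they differ, and that factor of $W(\cdot,z')$ has mean zero. Thus $\sum_xQ_z(x)W(x,z')=\mathbf 1\{z=z'\}$. These matrices are square, so also $\sum_zW(x,z)Q_z(\tilde x)=\mathbf 1\{x=\tilde x\}$.

\paragraph{Step 2} For a function $f(x,x',y)$ with values in $[0,1]$, define
\[
s_f(x,x'):=\sum_zW(x,z)\sum_{\tilde x}Q_z(\tilde x)\,f(\tilde x,x',\Maj(z)).
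\]
By Step 1, replacing $\Maj(z)$ by $y$ in this formula gives $f(x,x',y)$. So
\[
s_f(x,x')-f(x,x',y)=\sum_{z:\Maj(z)\ne y}W(x,z)\,c_z(x')
\]
for some functions $|c_z|\le1$. Under a basic law $x'$ is independent of $x$. By Lemmas~\ref{lem:relay} and~\ref{lem:var}, the difference $s_f-f$ has mean zero under both tables and is bounded by $\gamma^{-M}$. This uses only the rates of the first $M$ peers.

\paragraph{Step 3} For (a), score expert $i$ by $s_f$ with $f=\ell(h_{i,t}(x,x'),y)$. Rounding the first $M$ rates to the grid changes a basic law by at most $1/(2T)$ in total variation. It therefore changes the mean of $s_f-f$ by at most $\gamma^{-M}/T$. The scores are pairwise calibrated with scale $\gamma^{-M}$, and Theorem~\ref{thm:pair} applies.

For (b), the facts $\sum_zW=1$ and $\sum_z|W|\le\gamma^{-M}$ give $|s_f-\frac12|\le\gamma^{-M}/2$. Hence
\[
|\EE_Af-\EE_Bf|=|\EE_{\hat A}s_f-\EE_{\hat B}s_f|\le\gamma^{-M}\,\TV(\hat A,\hat B).
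\]
Take the supremum over $f$.

\paragraph{Step 4} For $m<M$, take $A,B$ from Lemma~\ref{lem:worlds}, i.i.d.\ rounds, and the rules $h_A=A(y=1\mid\hat y)$ and $h_B=B(y=1\mid\hat y)$. The algorithm's observations have the same law in both environments. If it forecasts $p$, its expected excess losses over $h_A$ under $A$ and over $h_B$ under $B$ sum to
\[
\EE(p-h_A)^2+\EE(p-h_B)^2\ge\tfrac12\EE(h_A-h_B)^2\ge\tfrac12\Delta^2 .
\]
So its expected regret is at least $T\Delta^2/4$ in one of them.
\end{proof}

\subsection*{Proof for Proposition~\ref{prop:self}}
\begin{proof}
Use the answers $\hat y_{j,t}=\mathbf 1\{p_j(t)>1/2\}$ for $j\le M+1$. Let $\Theta$ be the grid of tables for these peers, so $|\Theta|\le(MT)^{2r(M+1)}$. Score expert $i$ by \eqref{eq:score}, using a fixed set of $M$ of these peers that excludes $i$. Given the environment's choices in round $t$, those $M$ answers follow a basic law and are independent of $p_i(t)$. Their law given $(\HH_{t-1},y_t,p_i(t))$ is therefore admissible. The proof of Lemma~\ref{lem:grid} applies to each $i$ with the same rounded table $\theta^*$, and Theorem~\ref{thm:pair} gives the bound.
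\end{proof}

\subsection*{Proof for Proposition~\ref{prop:multi}}
\begin{proof}
Keep a list of length $2n$ for each outcome $y\in[K]$, and define $\nu_y(z,j)$ for $z\in[K]^M$ as before. At step $j$, let $\Gamma$ be the stochastic matrix whose row $y$ is the distribution of peer $j$ in entry $\nu_y(z,j)$ of the list for $y$. Its diagonal entries are at least $(1+\gamma)/2$, so $\|\Gamma v\|_\infty\ge\gamma\|v\|_\infty$ for all $v$. Thus $\Gamma^{-1}$ exists, its rows sum to one, and its absolute row sums are at most $1/\gamma$.

Use $(\Gamma^{-1})_{x_j,z_j}$ as the $j$th factor of $W(x,z)$. Then $\sum_zW=1$ and $\sum_z|W|\le\gamma^{-M}$. The factor has mean zero if $z_j\ne y$ and $x_j$ is drawn from row $y$. As in Lemma~\ref{lem:relay}, $\EE W(\hat y,z)=0$ whenever at least $2n$ entries of $z$ differ from $y$. For every other $z$, the plurality value $\operatorname{pl}(z)$ equals $y$. So the score $\sum_zW(\hat y_t,z)\,\ell(p_i(t),\operatorname{pl}(z))$ is unbiased under both tables and is within $\gamma^{-M}$ of $\ell_{i,t}$.

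Round the off-diagonal entries of the table down to multiples of $1/(2MKT)$, adding the remainder to the diagonal. This leaves at most $(MKT)^{rMK^2}$ tables and changes each basic law by at most $1/(2T)$ in total variation. The scores are pairwise calibrated with scale $\gamma^{-M}$, and Theorem~\ref{thm:pair} applies.
\end{proof}

\end{document}
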